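# A Characterisation of Grounded Semantics through Justified Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-winner voting with argumentative ballots (Arisaka and Ono 2026), a group approves the grounded extension of the union of its members' attack graphs. We ask which other ways of combining ballots would leave justified representation satisfiable. We use permissive cohesion and consider *regular* rules, which are symmetric, treat unconnected candidates separately, and handle blank and all-attacking ballots in the expected way.

*First*, a regular rule always allows ArgJR iff the members of every group that approves something individually approve a common candidate. *Second*, among rules that pool attacks by counting supporters and then apply a regular semantics with a standard reduction property, only union with grounded semantics always allows ArgJR. *Third*, under union and a *defence-based* semantics, such as grounded, graded grounded, preferred or ideal, exactly $\min(l,u)$ of a cohesive group's $l$ seats can always be guaranteed. Here $u$ is the least number of unattacked arguments with which the semantics can accept an attacked one. *Fourth*, for regular rules that ignore replication of the electorate and treat twin candidates alike, the best guaranteed fraction of a group's seats is the infimum of the share of members who approve a collectively approved candidate.

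## 1 Introduction

Proportional representation gives seats to groups that agree. With approval ballots, a group agrees on the intersection of its members' approval sets. With richer ballots, the designer must decide what agreement means.

Arisaka and Ono (2026) let each voter draw attacks between candidates. They take the union of a group's attacks and evaluate it by the grounded semantics of Dung (1995). In their opening example, two voters submit

$$a\to b\qquad\text{and}\qquad b\to c.$$

The pair approves $c$ although the second voter does not. For this model they prove that ArgJR, their counterpart of justified representation, can always be provided. With permissive cohesion, the stronger axioms ArgPJR, ArgEJR and ArgEJR-Spot cannot.

Other designs are available. We could keep only the attacks drawn by a majority, use preferred or ideal semantics, or evaluate each ballot separately and vote on the results. This leads to the question of this paper: *which ways of combining argumentative ballots are compatible with justified representation?*

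Section 2 gives preliminaries and Section 3 defines the classes of rules. Our contributions, all for permissive cohesion, are as follows.

1. We determine which regular rules admit ArgJR. For every one that does, ArgJR follows from ordinary JR for the individual approvals (**Section 4.1**).
2. We characterise the rule of Arisaka and Ono. If attacks are pooled by counting supporters, and the semantics is regular and has the reduction property, then ArgJR forces both union and grounded semantics (**Section 4.1**).
3. For union and each defence-based semantics, we find how many seats a cohesive group can be guaranteed. The number is zero for preferred semantics, one for grounded semantics, and up to $d$ if defence requires $d$ counter-attackers (**Section 4.2**).
4. For each regular, homogeneous and twin-consistent rule, we find the best approximation factor for the stronger axioms. They can always be provided exactly iff a group never approves a candidate that one of its members rejects (**Section 4.3**).

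Technically, each negative proof starts from a single witness about which little is known. It lays copies of that witness over overlapping groups, so that no winner set can serve them all.

### Related work

*Approval-based multi-winner voting.* JR and EJR are due to Aziz et al. (2017), and EJR+ to Brill and Peters (2023). The positive halves of our theorems are short applications of their results, and our main work is in the converses. Dong and Peters (2026) characterise proportionality notions for approval ballots. We keep the notions fixed and characterise the ways of combining ballots.

*Aggregation of argumentation frameworks.* Chen and Endriss (2017) show that, with at least four arguments, union is the only quota rule that preserves admissibility. Our characterisation uses a fairness requirement instead, and it determines the semantics too.

*Principles for semantics.* Baroni and Giacomin (2007) compare semantics by the principles they satisfy. We borrow non-interference from Caminada, Carnielli and Dunne (2012), the reduct from Baumann, Brewka and Ulbricht (2020), and graded defence from Grossi and Modgil (2019). We know of no earlier characterisation of a semantics by a representation axiom.

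*Argumentative ballots.* The closest work is Arisaka and Ono (2026), which studies one rule. Their Proposition 7 rests on the fact that a non-empty grounded extension contains a candidate that no member attacks. Our Theorem 1 shows that some such common candidate is necessary. Theorem 3 adapts their gadgets with self-attacking candidates. It extends their twelve-seat impossibility to every $k\ge3$ and to other semantics.

## 2 Technical Preliminaries

**Abstract argumentation.** A *framework* is a finite directed graph $F=(C,R)$, with loops allowed. Its set of unattacked arguments is $U(F)$. A set $E$ *defends* $c$ if it attacks every attacker of $c$. It is *admissible* if it contains no attack and defends its members, and *complete* if it also contains everything it defends.

The *grounded* extension $\mathrm{gr}(F)$ is the least complete set. *Preferred* extensions are maximal complete sets. *Semi-stable* extensions are complete sets of maximal range, where the range of $E$ consists of $E$ and everything it attacks. They exist and are preferred. The *ideal* (respectively *eager*) extension is the largest complete set contained in all preferred (respectively semi-stable) extensions.

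For us, a *semantics* $\sigma$ assigns a set $\sigma(F)\subseteq C$ to each framework. Several extensions are read credulously (their union) or sceptically (their intersection). The *classical alternatives* to $\mathrm{gr}$ are credulous complete, credulous and sceptical preferred, credulous and sceptical semi-stable, ideal, and eager semantics.

For $d\ge1$, the *graded grounded* semantics $\mathrm{gr}_d$ returns the least fixpoint of
$$X\mapsto\{c:\text{every attacker of }c\text{ has at least }d\text{ attackers in }X\}.$$
Thus $\mathrm{gr}_1=\mathrm{gr}$ and $\mathrm{gr}_d(F)\subseteq\mathrm{gr}(F)$.

**Approval voting.** There is a set $V$ of $n$ voters, a set $C$ of candidates, and $k\le|C|$ seats. Put $q=n/k$. A *winner set* is a size-$k$ set $W\subseteq C$.

$W$ provides EJR if, for all $l\ge1$, any set of at least $lq$ voters with $l$ commonly approved candidates has a member who approves at least $l$ winners. JR is the case $l=1$. EJR+ requires the same conclusion for any set of at least $lq$ voters who approve a common candidate outside $W$.

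**Fact 1** (Brill and Peters 2023). EJR+ implies EJR. A winner set providing EJR+ always exists and can be computed in polynomial time.

**Argumentative voting.** In a *profile*, each voter $v$ casts a ballot $R_v\subseteq C\times C$. A *group* is a non-empty set $S\subseteq V$. It approves a set $B_S\subseteq C$, and $B_v$ abbreviates $B_{\{v\}}$. Write $F_S=(C,\bigcup_{v\in S}R_v)$. Arisaka and Ono take $B_S=\mathrm{gr}(F_S)$, but the following definitions of theirs apply to any sets $B_S$.

A group $S$ is *$l$-eligible* if $|B_S|\ge l$. A group is *$l$-cohesive* if it contains an $l$-eligible group that has at least $2^{lq}-1$ $l$-eligible subgroups, counting itself. A winner set provides:

- **ArgJR** if every 1-cohesive group has a subgroup that approves a winner;
- **ArgPJR** if, for every $l$-cohesive group, at least $l$ winners are each approved by some $l$-eligible subgroup;
- **ArgEJR** if, moreover, these subgroups can be chosen to share a voter;
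- **ArgEJR-Spot** if every $l$-cohesive group has a subgroup that approves at least $l$ winners.

Each axiom implies those above it. The next fact follows by counting subsets.

**Fact 2.** Every $l$-cohesive group contains an $l$-eligible group of size at least $lq$. A group of size at least $lq$ whose subgroups are all $l$-eligible is $l$-cohesive.

These are the axioms for *permissive* cohesion, which we use throughout. Arisaka and Ono also consider *robust* cohesion, where all subgroups must approve the same $l$ candidates. That version cannot distinguish between rules, since EJR for $(B_v)_{v\in V}$ always satisfies it.

## 3 Collective Approval Rules

### 3.1 Conceptualisation

Changing the semantics can already destroy ArgJR in a small election.

**Example 1 (Self-defence).** There are four voters and two seats. For each voter $w$ there are candidates $x_w$ and $y_w$. Every ballot contains $x_w\to x_w$ and $x_w\to y_w$ for all $w$. Voter $v$ also draws $y_v\to x_v$.

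Let $B_S=\sigma(F_S)$ for a classical alternative $\sigma$. Then $B_S=\{y_v:v\in S\}$, so every pair of voters is 1-cohesive. Any two winners leave two voters $v$ with $y_v$ unelected, and this pair violates ArgJR. ♠

To see how general this is, we allow rules that need not form a combined graph.

**Definition 1 (Rules).** A *rule* $\Phi$ assigns a set $\Phi(P)\subseteq C$ to each finite set $C$ and each non-empty list $P=(R_1,\dots,R_s)$ of ballots on $C$. It induces $B_S=\Phi((R_v)_{v\in S})$. The rule *admits* an axiom if every profile has a winner set providing that axiom. ♣

**Definition 2 (Regular rules).** Let $\bot$ denote the all-attacking ballot $C\times C$. A rule is *regular* if:

- **(R1)** It ignores the order of the ballots and commutes with renaming candidates.
- **(R2)** If $C$ is partitioned into $C_1,C_2$ and no ballot has an attack between the parts, then $\Phi(P)=\Phi(P|_{C_1})\cup\Phi(P|_{C_2})$.
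- **(R3)** If $C=\{c\}$ and all ballots are empty, then $\Phi(P)=\{c\}$.
- **(R4)** $\Phi(\bot)=\emptyset$. If $P$ consists of one or more copies of $R$ and any number of copies of $\bot$, then $\Phi(P)\subseteq\Phi(R)$. ♣

*For instance, approving the candidates that lie in a majority of the individual grounded extensions is a regular rule.*

Section 4.3 uses two further properties.

**Definition 3 (Homogeneity and twins).** A rule is *homogeneous* if repeating all ballots the same number of times does not change its output.

To add a *twin* of $c$, add a candidate $c'$ that, in each ballot, attacks nothing and has the same attackers as $c$. A rule is *twin-consistent* if this never changes the status of an old candidate, and $c'$ is approved iff $c$ is. ♣

### 3.2 Pooled rules

**Definition 4 (Pooling).** A *pooling* $\pi$ specifies, for each $s\ge1$, a set $J_s\subseteq\{1,\dots,s\}$ containing $s$. Given $s$ ballots, it keeps an attack iff the number of ballots containing it lies in $J_s$. With a semantics $\sigma$, it gives the *pooled rule* $\sigma\circ\pi$. ♣

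*All quota rules are poolings. Union is the case $J_s=\{1,\dots,s\}$ for every $s$.*

**Definition 5 (Regular semantics and reduction).** A semantics is *regular* if:

- **(S1)** It commutes with renaming arguments.
- **(S2)** On a disjoint union of frameworks, it returns the union of its outputs on the parts.
- **(S3)** It accepts no self-attacking argument.
- **(S4)** It accepts every unattacked argument, and rejects $b$ in the two-argument framework $a\to b$.

It has the *reduction property* if $\sigma(F)=\{a\}\cup\sigma(F^a)$ for every $F$ and $a\in U(F)$. Here $F^a$ results from deleting $a$ and everything it attacks. ♣

**Proposition 1 (Regularity).** If $\sigma$ is regular, then so is every pooled rule $\sigma\circ\pi$.

**Definition 6 (Defence-based semantics).** A regular semantics is *defence-based* if, for every $F=(C,R)$:

- **(D1)** If $C=C_1\cup C_2$, every attack lies within $C_1$ or within $C_2$, and $C_1\cap C_2\subseteq U(F)$, then $\sigma(F)=\sigma(F|_{C_1})\cup\sigma(F|_{C_2})$.
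- **(D2)** Every $c\in\sigma(F)$ lies in an admissible set $E$ such that $c$ stays accepted when loops are added to all arguments outside $E$.

Its *reinstatement number* is $u(\sigma)=\min\{|U(F)|:\sigma(F)\ne U(F)\}$, with $\min\emptyset=\infty$. ♣

**Proposition 2 (Standard semantics).**

1. Each $\mathrm{gr}_d$ and each classical alternative is defence-based. With union, it gives a homogeneous and twin-consistent rule.
2. Grounded semantics and the classical alternatives have the reduction property.
3. $u(\mathrm{gr}_d)=d$, and $u(\sigma)=0$ for each classical alternative $\sigma$.

## 4 Justified Representation

### 4.1 Characterisation results for ArgJR

**Theorem 1 (Criterion for ArgJR).** For a regular rule $\Phi$, the following are equivalent.

- (a) $\Phi$ admits ArgJR.
- (b) Whenever $\Phi(R_1,\dots,R_s)\neq\emptyset$, also $\bigcap_i\Phi(R_i)\ne\emptyset$.
- (c) In every profile, every winner set providing JR for $(B_v)_{v\in V}$ provides ArgJR.

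A rule admitting ArgJR may therefore enlarge an existing agreement, but it may not create agreement where there was none. For pooled rules this is very restrictive.

**Theorem 2 (Union and grounded semantics).** Let $\pi$ be a pooling and $\sigma$ a regular semantics.

1. $\sigma\circ\pi$ admits ArgJR iff $\pi$ is union and $\sigma(F)=\emptyset$ whenever $U(F)=\emptyset$.
2. If $\sigma$ has the reduction property, then $\sigma\circ\pi$ admits ArgJR iff $\pi$ is union and $\sigma=\mathrm{gr}$.

*Every classical alternative meets the hypotheses of part 2. It is ArgJR alone that separates grounded semantics from them.*

The reduction property implies (S4). None of the other assumptions on $\sigma$ can be dropped.

**Proposition 3 (Independence).** For each of (S1), (S2), (S3) and the reduction property, some semantics other than $\mathrm{gr}$ satisfies the other three and (S4), and admits ArgJR under union.

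### 4.2 The number of guaranteed seats

Under union, one seat can be guaranteed when every acceptance needs one unattacked argument. For defence-based semantics the pattern continues.

**Theorem 3 (Seats and reinstatement).** Pool by union, and let $\sigma$ be defence-based with $u=u(\sigma)$.

1. Every profile has a winner set, computable in polynomial time, such that every $l$-cohesive group has a member who approves at least $\min(l,u)$ winners.
2. For all integers $k>l>u$, there is a profile with $k$ seats in which every winner set leaves some $l$-cohesive group whose subgroups approve at most $u$ winners in total.

*Under grounded semantics, no level of cohesion guarantees a second winner. Under $\mathrm{gr}_d$, all demands of ArgEJR-Spot with $l\le d$ can be met together. In particular, the full axiom can be provided whenever $k\le d$.*

### 4.3 The fraction of guaranteed seats

We return to general rules and ask for guarantees that grow with $l$.

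**Definition 7 (Approximation and consent).** Let $0<\alpha\le1$. A winner set provides *$\alpha$-ArgPJR* if the subgroups of each $l$-cohesive group approve at least $\lfloor\alpha l\rfloor$ winners in total. It provides *$\alpha$-ArgEJR-Spot* if a single subgroup does so. The *consent ratio* of a regular rule $\Phi$ is
$$\theta(\Phi)=\inf\frac{|\{i:c\in\Phi(R_i)\}|}{s},$$
taken over all lists $P=(R_1,\dots,R_s)$ and all $c\in\Phi(P)$. ♣

**Theorem 4 (Proportionality and consent).** Let $\Phi$ be regular, homogeneous and twin-consistent, and let $0<\alpha\le1$. The following are equivalent.

- (a) $\Phi$ admits $\alpha$-ArgPJR.
- (b) $\Phi$ admits $\alpha$-ArgEJR-Spot.
- (c) $\alpha\le\theta(\Phi)$.

In particular, each of ArgPJR, ArgEJR and ArgEJR-Spot is admitted by $\Phi$ iff $\Phi(R_1,\dots,R_s)\subseteq\bigcap_i\Phi(R_i)$ for every list.

*For union with grounded semantics, one ballot $a\to b$ and many ballots $b\to c$ show that $\theta=0$.* A ratification step gives any desired positive ratio.

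**Proposition 4 (Ratification).** For $0<\rho\le1$, let $\Phi_\rho$ approve the candidates in the grounded extension of the union that also lie in at least a fraction $\rho$ of the individual grounded extensions. Then $\Phi_\rho$ admits ArgJR. It admits $\alpha$-ArgEJR-Spot iff $\alpha\le\rho$.

*With $\rho=1/2$, the two voters of Section 1 still collectively approve $c$.*

Finally, twin-consistency cannot be omitted from Theorem 4.

**Proposition 5 (The role of twins).** Let $\sigma_{\rm path}$ accept the unattacked arguments and the last argument of each weakly connected component that is exactly a three-argument path $a\to b\to c$. With union, it gives a regular and homogeneous rule that has consent ratio $0$ and admits ArgPJR.

## 5 Conclusions

Among pooled rules with a regular semantics that has the reduction property, ArgJR forces both design choices of Arisaka and Ono. Stronger guarantees are available if defence requires more counter-attackers, or if members must ratify collective approvals. Theorems 3 and 4 give the exact trade-offs within their classes of rules.

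Proposition 5 leaves open which regular rules admit ArgPJR without twin-consistency. Our constructions also use self-attacks, and we have not determined what happens when these are forbidden.

## Appendix: Proofs

Propositions 3 and 4 use Theorems 1, 2 and 4. The proofs of the theorems use no proposition other than Proposition 1.

### A1 Proofs of Propositions

Let $H$ be the framework on $\{x,y\}$ with attacks $x\to x$, $x\to y$ and $y\to x$.

**Proof of Proposition 1.** A pooling is symmetric, acts on each attack separately, and keeps no attack without supporters. So (R1), (R2) and (R3) follow from (S1), (S2) and (S4).

For (R4), pool copies of $R$ and $\bot$. The attacks in $R$ are unanimous, and all other attacks have equal support. The result is therefore $R$ or $\bot$. A single ballot pools to itself, and $\sigma$ accepts nothing in $\bot$ by (S3). □

**Proof of Proposition 2.** Conditions (S1), (S3) and (S4) are immediate, and (S2) is a case of (D1). Union is homogeneous.

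*(D1).* All attackers of an argument in $C_i$ lie in $C_i$. Hence $E$ is complete in $F$ iff both sets $E\cap C_i$ are complete in their parts. Every complete set of either part contains $C_1\cap C_2$. So the complete sets of $F$ are exactly the unions of one complete set from each part. Inclusion of these sets, and of their ranges, is decided part by part. This proves (D1) for the classical alternatives. For $\mathrm{gr}_d$, the fixpoint iteration restricted to $C_i$ is the iteration in $F|_{C_i}$.

*(D2).* For a classical alternative, take any admissible $E$ containing $c$. After the loops are added, $E$ is admissible and contains every admissible set. It is thus the only preferred and the only semi-stable extension, and every classical alternative returns it.

For $\mathrm{gr}_d$, take $E=\mathrm{gr}_d(F)$. It defends its members and lies in $\mathrm{gr}(F)$, so it is admissible. The new loops change no attack into or out of $E$. By induction on the iteration, all of $E$ stays accepted.

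*Twins.* Adding a twin commutes with union. The complete sets of the enlarged framework are the old ones, with $c'$ added to those containing $c$. Moreover, $c'$ is in the range of such a set iff $c$ is. This settles the classical alternatives. For $\mathrm{gr}_d$, the twin enters the iteration exactly when $c$ does and affects nothing else.

*Reduction.* Let $a\in U(F)$. Every complete set contains $a$, and no set defends an argument attacked by $a$. For a set $E$ and an argument $c$ of $F^a$, the set $E\cup\{a\}$ defends $c$ in $F$ iff $E$ defends $c$ in $F^a$. So $E\mapsto E\cup\{a\}$ is a bijection from the complete sets of $F^a$ to those of $F$. It preserves and reflects inclusion of sets and of ranges, which gives part 2.

*Reinstatement numbers.* Every classical alternative accepts $y$ in $H$, and $U(H)=\emptyset$. If $|U(F)|<d$, the iteration for $\mathrm{gr}_d$ stops at $U(F)$. In the framework with attacks $a_i\to b$ for $1\le i\le d$ and $b\to c$, it accepts $c$. □

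**Proof of Proposition 3.** To drop reduction, take $\sigma=U$ and apply Theorem 2(1).

For the other cases, let the *residue* of $F$ result from deleting $\mathrm{gr}(F)$ and everything it attacks. For $a\in U(F)$, the frameworks $F$ and $F^a$ have the same residue. Define $\sigma(F)$ as $\mathrm{gr}(F)$ together with:

- to drop (S3), the whole residue;
- to drop (S1), the argument $y$ if $H$ itself, with its two fixed names, is a weakly connected component of the residue;
- to drop (S2), the image of $y$ if the whole residue is isomorphic to $H$.

Each semantics satisfies the remaining conditions by construction. We show that it admits ArgJR.

Call a voter *served* if some elected candidate is unattacked on her ballot. While some candidate is unattacked on the ballots of at least $q$ unserved voters, elect it. This takes at most $k$ steps, and if it takes $k$, everyone is served. Afterwards, every group $S$ with $|S|\ge q$ and $U(F_S)\ne\emptyset$ contains a served voter. By Fact 2, it remains to consider 1-eligible groups $S$ with $U(F_S)=\emptyset$.

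In the first case $B_S=C$, so any completion to $k$ winners works. In the second case $B_S=\{y\}$. Either everyone is served, or a seat remains for $y$.

In the third case, such a group exists only if $|C|=2$, and we then choose $W$ directly. For $k=2$, take $C$. For $k=1$, only $V$ can be 1-cohesive, and if it is, we elect a member of $B_V$. □

**Proof of Proposition 4.** On a single ballot, $\Phi_\rho$ is grounded semantics. Conditions (R1)–(R3), homogeneity and twin-consistency hold for both tests defining $\Phi_\rho$, and hence for their conjunction. Condition (R4) follows from the first test.

If $\Phi_\rho(P)\ne\emptyset$, the union has an unattacked candidate, which every member approves. So Theorem 1 gives ArgJR.

By definition, $\theta(\Phi_\rho)\ge\rho$. Take $s$ ballots, of which $\lceil\rho s\rceil$ are $a\to b$ and the rest are $b\to c$. The group approves $c$, as do exactly $\lceil\rho s\rceil$ members. Letting $s$ grow gives $\theta(\Phi_\rho)=\rho$, and Theorem 4 applies. □

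**Proof of Proposition 5.** The semantics is clearly regular, so the rule is regular by Proposition 1. Union makes it homogeneous. One ballot $a\to b$ and many ballots $b\to c$ give consent ratio $0$.

For ArgPJR we use payments, as in the priceability of Peters and Skowron (2020). Give each voter a budget of $1/q$. Call a set of candidates *affordable* if each of them can be paid exactly 1, with voters paying only for candidates they individually approve. Let $X$ be an affordable set of maximum size. Then $|X|\le k$, and we extend $X$ to a winner set.

Let $S$ be $l$-eligible with $|S|\ge lq$, and let $F_S$ have $p$ components of the form $a\to b\to c$. Then $|U(F_S)|+p\ge l$ and $U(F_S)\ne\emptyset$. Each member's ballot is a subgraph of $F_S$. She therefore approves all of $U(F_S)$ and at least one of $b,c$ on each path. In particular, each singleton in $S$ is $l$-eligible.

We claim that $S$ alone can afford $l$ candidates. Put $j=\min(p,l-1)$ and go through $j$ paths. Before each purchase, $S$ holds at least 2. So the approvers of $b$ or the approvers of $c$ hold at least 1, and they buy that candidate. Afterwards, $S$ buys $l-j$ candidates from $U(F_S)$.

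Let $X_S$ be the candidates in $X$ that some member of $S$ approves. The set $X\setminus X_S$ is paid for by voters outside $S$ and is disjoint from the $l$ candidates just bought. Their union is affordable, so $|X_S|\ge l$ by maximality. Fact 2 now gives ArgPJR. □

### A2 Proofs of Theorems

**Proof of Theorem 1.** *(b) implies (c).* A 1-cohesive group contains a 1-eligible group $S$ with $|S|\ge q$. By (b), the members of $S$ approve a common candidate. By JR, one of them approves a winner.

*(c) implies (a).* This follows from Fact 1.

*(a) implies (b).* Suppose that $P=(R_1,\dots,R_s)$ violates (b). Then $s\ge2$.

**Padding.** Add candidates $z_1,\dots,z_s$, and add the loop $z_i\to z_i$ to ballot $i$ only. Call the enlarged candidate set $D$, and keep the names $R_i$. Two properties hold.

1. Every non-empty sublist approves something. The whole list does so by (R2). A sublist omitting ballot $i$ approves $z_i$ by (R2) and (R3).
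2. No candidate is approved by all $s$ individual ballots. For old candidates this follows from (R2), and $z_i\notin\Phi(R_i)$ by (R2) and (R4).

**The profile.** Take $k=s^3$ and $n=ks$, so that $q=s$. For each $s$-element set $S\subseteq V$, create a disjoint copy $D_S$ of $D$. On $D_S$, the members of $S$ cast $R_1,\dots,R_s$ in some order, and all other voters cast $D_S\times D_S$. There are no attacks between copies, and there are at least $n\ge k$ candidates.

By (R1), (R2), property 1 and Fact 2, every $s$-element group is 1-cohesive. By (R4) and property 2, each candidate is individually approved by at most $s-1$ voters.

**An unrepresented group.** Fix a winner set $W$. Let $Z$ be the set of voters who individually approve no winner. Then $|Z|\ge ks-k(s-1)=k$.

Join two voters of $Z$ if both lie in some $S$ with $D_S\cap W\neq\emptyset$. This graph has at most $k\binom s2$ edges, so its average degree is at most $s(s-1)$. By Turán's theorem, a graph with $z$ vertices and average degree $\delta$ has an independent set of size at least $z/(\delta+1)$. Since $k/(s^2-s+1)\ge s$, there is an independent set $S^*\subseteq Z$ of size $s$.

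Consider a subgroup $T\subseteq S^*$ and a winner $c\in D_S$. Independence gives $|T\cap S|\le1$. If $T\cap S=\emptyset$, all members of $T$ cast $\bot$ on $D_S$, so $c\notin B_T$ by (R2) and (R4). If $T\cap S=\{v\}$, the same conditions give $B_T\cap D_S\subseteq B_v$. Then $c\notin B_T$, because $v\in Z$.

Thus $S^*$ is 1-cohesive and none of its subgroups approves a winner. □

**Proof of Theorem 2.** By Proposition 1, we may use condition (b) of Theorem 1.

*Part 1, if.* If a group approves something, its union has an unattacked candidate. Every member approves that candidate by (S4).

*Part 1, only if.* Suppose $j\notin J_s$ for some $1\le j<s$. Take one candidate, $j$ ballots with a loop, and $s-j$ empty ballots. The group approves the candidate, but the first $j$ members approve nothing. This contradicts (b), so $\pi$ is union.

Now suppose $\sigma(F)\ne\emptyset$ and $U(F)=\emptyset$. For each attack of $F$, take a ballot containing only that attack. The group approves $\sigma(F)$. Each candidate $c$ is the target of the attack on one of these ballots. That ballot rejects $c$, by (S3) if the attack is a loop, and by (S1), (S2) and (S4) otherwise. This again contradicts (b).

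*Part 2.* Grounded semantics meets the condition of part 1. Conversely, suppose $\sigma$ meets it and has the reduction property. We show $\sigma(F)=\mathrm{gr}(F)$ by induction on the number of arguments. If $U(F)=\emptyset$, both sides are empty. Otherwise, take $a\in U(F)$. Since grounded semantics also has the reduction property,
$$\sigma(F)=\{a\}\cup\sigma(F^a)=\{a\}\cup\mathrm{gr}(F^a)=\mathrm{gr}(F).\qquad\square$$

**Proof of Theorem 3.** *Part 1.* Use Fact 1 to compute a winner set providing EJR for the approval sets $U(C,R_v)$. By (S4), these are subsets of the sets $B_v$.

An $l$-cohesive group contains a group $S$ with $|S|\ge lq$ and $|\sigma(F_S)|\ge l$. If $\sigma(F_S)=U(F_S)$, then $|U(F_S)|\ge l$. Otherwise, $|U(F_S)|\ge u$. Since $U(F_S)=\bigcap_{v\in S}U(C,R_v)$, EJR gives a member of $S$ at least $\min(l,u)$ winners.

*Part 2.* Take a framework $F$ with $|U(F)|=u$ and an attacked argument $c\in\sigma(F)$. Let $E$ be as in (D2). Obtain $F^+$ by adding loops to all arguments outside $E$. Then $c\in\sigma(F^+)$. The set $U_0=U(F^+)$ has at most $u$ members and does not contain $c$.

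Obtain $F^-$ from $F^+$ by deleting all attacks made by members of $E$. These attacks end outside $E$, at arguments with loops, so $U(F^-)=U_0$. An admissible set of $F^-$ lies in $E$ and therefore attacks nothing. Hence it lies in $U_0$. By (D2) and (S4), $\sigma(F^-)=U_0$.

Take $n=k^2$ voters, so that $q=k$. Assign to each voter $l$ copies of the argument set of $F$. All copies share $U_0$ and are otherwise disjoint, so there are at least $nl\ge k$ candidates. Each voter draws $F^+$ on her own copies and $F^-$ on all the others.

For a group $S$, the union $F_S$ is $F^+$ on its members' copies and $F^-$ elsewhere. By (S1) and repeated use of (D1), $B_S$ contains the copy of $c$ in each of its members' copies. Outside those copies it contains nothing. In particular, every group is $l$-eligible.

Fix a winner set. At least $n-k=k(k-1)\ge lq$ voters have no winner outside $U_0$ in their own copies. By Fact 2, they form an $l$-cohesive group. Its subgroups approve no winner outside $U_0$. □

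**Proof of Theorem 4.** Clearly (b) implies (a).

*(c) implies (b).* Let $W$ provide EJR+ for $(B_v)_{v\in V}$. An $l$-cohesive group contains an $l$-eligible group $S$ with $|S|\ge lq$. If $B_S\subseteq W$, then $S$ approves at least $l$ winners.

Otherwise, take $c\in B_S\setminus W$. It is individually approved by at least $\theta(\Phi)|S|\ge\lfloor\alpha l\rfloor q$ members of $S$. If $\lfloor\alpha l\rfloor\ge1$, EJR+ gives one of them at least $\lfloor\alpha l\rfloor$ winners. If $\lfloor\alpha l\rfloor=0$, nothing is required.

*(a) implies (c).* Suppose $\theta(\Phi)<\alpha$.

**The witness.** There are a list $P=(R_1,\dots,R_s)$ on a set $D$ and a candidate $c\in\Phi(P)$ that exactly $t<\alpha s$ ballots individually approve. Let $R_1,\dots,R_p$ be the other $p=s-t\ge1$ ballots. By homogeneity we may double the list, so assume $p\ge2$.

Choose an integer $d\ge1$ with
$$\beta:=\frac{t+p/d}{s}<\alpha.$$
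Put $r=dp^{d-1}$, and choose an integer $l$ with
$$\beta l+1+r|D|<\lfloor\alpha l\rfloor.\tag{1}$$
Add a set $Y$ of $l$ twins of $c$, obtaining $P'=(R'_1,\dots,R'_s)$. Twin-consistency gives $Y\subseteq\Phi(P')$, and $Y\cap\Phi(R'_i)=\emptyset$ for $i\le p$.

**The profile.** The grid $\{1,\dots,p\}^d$ has $r$ axis-parallel lines. Each has $p$ points, and two distinct lines share at most one point.

Voters come in *blocs* of even size $N$, to be chosen below. Create one bloc for each point and $t$ private blocs for each line. The number of blocs is $M=p^d+rt=rs\beta$. For a line $\lambda$, let $S_\lambda$ consist of its $p$ point blocs and its $t$ private blocs.

For each line $\lambda$, create a disjoint copy $D_\lambda\cup Y_\lambda$ of $D\cup Y$. On this copy:

- the point blocs of $\lambda$ cast $R'_1,\dots,R'_p$, one ballot type per bloc;
- the private blocs of $\lambda$ cast $R'_{p+1},\dots,R'_s$, one type per bloc;
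- all other voters cast $\bot$.

There are no attacks between copies. Put $k=\lfloor lM/s\rfloor+1$. Then $k\le\beta lr+1\le r(l+|D|)=|C|$.

**Cohesion.** Let $\varepsilon=s-lM/k$. It is positive and independent of $N$, and $lq=(s-\varepsilon)N$.

By (R1), (R2) and homogeneity, a subgroup of $S_\lambda$ with equally many voters from each of its $s$ blocs approves $Y_\lambda$. Such a subgroup is $l$-eligible, and $S_\lambda$ is one of them. For sufficiently large even $N$, their number is at least
$$\binom{N}{N/2}^{s}\ge\frac{2^{sN}}{(N+1)^s}\ge2^{(s-\varepsilon)N}=2^{lq}.$$
Fix such an $N$. Every $S_\lambda$ is then $l$-cohesive.

**An under-represented group.** Fix a winner set $W$. Some line $\lambda$ has $|W\cap Y_\lambda|\le k/r\le\beta l+1$.

For another line $\mu$, the set $S_\lambda\cap S_\mu$ is empty or a single point bloc. On the copy for $\mu$, the members of $S_\lambda$ therefore cast only $\bot$ and at most one further ballot type $R'_i$, with $i\le p$. By (R2) and (R4), no subgroup of $S_\lambda$ approves a member of $Y_\mu$.

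Only $r|D|$ candidates lie outside the sets of twins. So the subgroups of $S_\lambda$ approve at most $\beta l+1+r|D|$ winners in total. By (1), $W$ fails $\alpha$-ArgPJR.

*The final assertion.* The axiom 1-ArgEJR-Spot is ArgEJR-Spot. It implies ArgEJR, which implies ArgPJR, which implies 1-ArgPJR. Hence each of them is admitted iff $\theta(\Phi)=1$, which is the stated inclusion. □
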